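\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathcal R}
\def\Su{\mathcal S}

\title{Computing Suspense Functions of Bouton's and Moore's NIM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The suspense function $\Su$ of an impartial game is the counterpart of Smith's remoteness function in which the winner delays and the loser hurries. It solves the conjunctive compounds that go on until their last component ends. We determine its complexity for NIM in normal play, with arbitrarily many piles written in binary.

In Bouton's NIM, emptying a largest pile is always optimal for the loser. Nevertheless, deciding whether $\Su(x)\ge B$ is NP-complete, even for P-positions with at most three binary ones in each pile. For P-positions with at most two we give a minimum cut formula. In Moore's NIM, where a move reduces up to $k$ piles, the problem is PSPACE-complete for every fixed $k\ge2$. Deciding the winner on two boards, played simultaneously until both are empty, is $\Theta_2^p$-complete for $k=1$ and PSPACE-complete for every fixed $k\ge 2$.
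\end{abstract}

\section{Introduction}

\subsection{Impartial Games}
We use the standard terminology of impartial games \cite{BCG,Con76}, and consider only normal play. The player who has a winning strategy is the \emph{winner} (she), and her opponent is the \emph{loser} (he). The loser is to move in a P-position, and the winner in an N-position.

A move of Moore's NIM \cite{Moo10} reduces at least one and at most $k$ piles, by arbitrary amounts. The case $k=1$ is Bouton's NIM \cite{Bou01}. In our complexity statements $k$ is fixed, the number $n$ of piles is part of the input, and their sizes are written in binary.

\subsection{Remoteness and Suspense Functions}
Smith \cite{Smi66} introduced two measures of the length of a game. The \emph{remoteness} $\R(x)$ is the length of play when the winner hurries and the loser delays. The \emph{suspense} $\Su(x)$ is the length when these aims are exchanged, the winner still making only winning moves. Thus $\Su(x)=0$ at terminal positions, and otherwise
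\[
\Su(x)=\begin{cases}
1+\max\{\Su(y)\mid x\to y,\ y\text{ is a P-position}\}&\text{if $x$ is an N-position},\\
1+\min\{\Su(y)\mid x\to y\}&\text{if $x$ is a P-position}.
\end{cases}
\]
Both functions are even exactly at the P-positions.

\subsection{Short and Long Conjunctive Compounds}
In a conjunctive compound a player moves in every unfinished component. Under the \emph{short} rule play stops when the first component ends, and the remoteness of the compound is the minimum over the components. Under the \emph{long} rule it stops when the last one ends, and the suspense of the compound is the maximum over the components; see \cite{Smi66} and \cite[Chapter 14]{Con76}. Kane \cite{Kan10} treated combinations of the two rules. Guignard and Sopena \cite{GS08} computed both functions for Node-Kayles on paths.

Boros, Gurvich, Makino, and Vyalyi \cite{BGMV23} studied the complexity of remoteness. In a P-position of Moore's NIM they found $\R(x)=2\sum_u x_u/(k+1)$. For N-positions they gave a polynomial algorithm when $k$ is fixed, and proved NP-hardness when $k$ is part of the input. Hence short compounds of Moore's NIM are tractable for every fixed $k$. Further remoteness formulas were obtained in \cite{SX26a,SX26b}.

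We ask the opposite question: how quickly can the loser bring NIM to an end? We know of no earlier work on it. The closest hardness result concerns disjunctive compounds. Burke, Ferland, and Teng \cite{BFT21} proved that the sum of two games of Undirected Geography is PSPACE-complete, although one such game is solvable in polynomial time.

\subsection{Main Results}
Let S-NIM$_k$ be the following problem: given a position $x$ and an integer $B$, decide whether $\Su(x)\ge B$.

In Section \ref{s2} we express the suspense of Bouton's NIM through set partitions and find an optimal strategy for the loser. We give a minimum cut formula for P-positions with at most two binary ones per pile, and prove that S-NIM$_1$ is NP-complete when three are allowed. The long compound of two NIM positions is $\Theta_2^p$-complete.

In Section \ref{s3} we prove that S-NIM$_k$, and also the long compound of two positions, is PSPACE-complete for every fixed $k\ge2$. Both hardness theorems hold for P-positions, whose remoteness is given by the formula above.

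In Section \ref{s4} we observe that suspense is easy for the other main families of \cite{BGMV23}: Euclid, generalized Wythoff, and NIM on minimally transversal-free hypergraphs.

\section{Bouton's NIM}\label{s2}
We begin with notation that applies to every $k$. The \emph{column} $C_j$, $0\le j\le N$, is the set of piles whose $j$-th binary digit is one. Larger indices correspond to \emph{higher} columns. By Moore's theorem \cite{Moo10}, $x$ is a P-position if and only if every $|C_j|$ is divisible by $k+1$.

A \emph{round} is a move of the loser from a P-position together with a winning reply. Its \emph{leading column} is the highest column changed by the loser. For a P-position, $\Su(x)/2$ is the number of rounds when the loser minimizes it and the winner maximizes it. Since the loser can empty a pile in every round, $\Su(x)\le2n+1$ for all $x$. The next lemma records Moore's procedure.

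\begin{lemma}\label{l-round}
Suppose that the loser removes $\delta$ ones from the leading column. A winning reply changes no higher column, and in the leading column it only removes $k+1-\delta$ ones. Every choice of these ones extends to a winning reply.
\end{lemma}

\begin{proof}
In the highest column that it changes, a move only removes ones, at least one and at most $k$. This gives the first claim.

For the second, call the chosen piles open, and go down through the columns. Suppose that $p\le k$ piles are open, and let $\rho\in\{0,\dots,k\}$ be the number of ones in the other piles modulo $k+1$. If $\rho=0$ or $k+1-\rho\le p$, set the digits of the open piles so that the column size is divisible by $k+1$. Otherwise $p+\rho\le k$. In this case open $\rho$ more piles that have a one here, and write zeros in all open piles.
\end{proof}

For the rest of this section $k=1$. A round with leading column $C_j$ selects two piles of $C_j$ and adds to both the same number, in the sense of the NIM-sum. The top digit of this number is the $j$-th.

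A \emph{merging sequence} of a P-position is a sequence $\pi_{N+1},\pi_N,\dots,\pi_0$ of partitions of the piles, formed as follows. The blocks of $\pi_{N+1}$ are singletons. To obtain $\pi_j$, split the blocks of $\pi_{j+1}$ that meet $C_j$ in an odd number of piles into pairs, and merge each pair. Let $\beta(x)$ be the least possible number of blocks of $\pi_0$.

\begin{theorem}\label{t-merge}
For every \textup{P}-position $x$ of Bouton's NIM we have $\Su(x)=2(n-\beta(x))$. If $x$ is not terminal, then emptying a largest pile is an optimal move.
\end{theorem}

\begin{proof}
Suppose first that the loser always empties a largest pile. Initially let each pile carry the block consisting of itself. When he empties $u$ and the winner replies in $v$, add the block of $u$ to that of $v$. The size of a pile is then the NIM-sum of the initial sizes in its block. The columns are cleared from the top down, and the rounds led by $C_j$ pair up the blocks that meet the initial column $C_j$ oddly. Thus the play produces a merging sequence with one merge per round, and it has at most $n-\beta(x)$ rounds.

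Conversely, let the winner fix a merging sequence with $n-\beta(x)$ merges. She keeps every block of $\pi_j$ even in the current $j$-th column, for all $j$; this holds at the start. Suppose that the loser moves in $u$ with leading column $j$. If the block of $\pi_{j+1}$ containing $u$ has another one in this column, she replies there. Otherwise she replies in the block of $\pi_j$ containing $u$, which must have another one. Only columns $i\le j$ change, and the two piles share a block of each such $\pi_i$. So the invariant is preserved.

Consider two blocks $A,A'$ of $\pi_{j+1}$ that are merged in $\pi_j$. The parity of $A$ in column $j$ must change in some round. Exactly one pile of that round lies in $A$, and its leading column has index $j'\ge j$. If $j'>j$, both piles would lie in one block of $\pi_{j+1}$. Hence $j'=j$, and the other pile lies in $A'$. Different merges therefore require different rounds, and the play has at least $n-\beta(x)$ rounds. The two bounds agree, which proves both claims.
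\end{proof}

For example, $(1,3,5,7)$ has only one merging sequence. It ends with one block, so $\Su=6$, whereas $\R=16$.

Suppose now that every pile has at most two binary ones. We regard the piles as edges of a multigraph on $\{-1,0,\dots,N\}$: the pile $2^i+2^j$ joins $i$ and $j$, and the pile $2^j$ joins $j$ and $-1$. In a P-position all degrees are even. Let $d(X)$ be the number of edges leaving $X$, and put
\[
\lambda_j=\min\{d(X)\mid j\in X\subseteq\{j,\dots,N\}\}.
\]

\begin{theorem}\label{t-cut}
If $x$ is a \textup{P}-position of Bouton's NIM with at most two binary ones in each pile, then $\Su(x)=\sum_{j=0}^N\lambda_j$. In particular, $\Su(x)$ is computable in polynomial time.
\end{theorem}

\begin{proof}
The edges leaving a set $X\subseteq\{0,\dots,N\}$ form the symmetric difference of the columns $C_i$, $i\in X$. The blocks of $\pi_{j+1}$ are even in all columns above $C_j$. So if $\min X=j$, every block that is odd in $C_j$ contains an edge leaving $X$. There are thus at most $\lambda_j$ such blocks, and Theorem \ref{t-merge} gives $\Su(x)\le\sum_j\lambda_j$.

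For the converse we adapt the splitting-off argument of Lov\'asz \cite{Lov76}. We may assume that the top vertex $N$ is not isolated. The loser optimally removes an edge $Nt$. The winner picks another edge $Nu$ and replaces it by $tu$, or deletes it if $t=u$. This lowers $\lambda_N$ by two. By induction, it suffices to choose $Nu$ so that no other $\lambda_j$ changes.

For a nonempty proper vertex set $X$, let $j(X)$ be the least vertex that the cut of $X$ separates from $-1$. Call $X$ \emph{tight} if $N\notin X$, $j(X)<N$, and $d(X)=\lambda_{j(X)}$. All cuts are even, and for $N\notin X$ the round lowers $d(X)$ only if $t,u\in X$, and then by two. So we need that no tight set contains both $t$ and $u$. If none contains $t$, any choice will do.

Let $X,Y$ be incomparable tight sets containing $t$. One of the pairs $X\cap Y,\,X\cup Y$ and $X\setminus Y,\,Y\setminus X$ has the $j$-values $j(X),j(Y)$, in some order. Indeed, this statement is invariant under complementing $X$ or $Y$, so we may assume that $-1\notin X\cup Y$ and $\min X\le\min Y$. Then the first pair works if $\min Y\in X$, and the second works otherwise.

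For the original sets the second pair is impossible, because the edge $Nt$ gives
\[
d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y)-2 .
\]
Hence the first pair occurs, and $X\cup Y$ is tight by submodularity. So there is a largest tight set $X$ containing $t$. Since $j(X\cup\{N\})=j(X)$, we have $d(X\cup\{N\})\ge d(X)$. Therefore some edge $Nu$ has $u\notin X$, as required.
\end{proof}

\begin{theorem}\label{t-NP}
\textup{S-NIM}$_1$ is \textup{NP}-complete. It remains so for \textup{P}-positions with at most three ones in each pile and at most four ones in each column.
\end{theorem}

\begin{proof}
By Theorem \ref{t-merge}, a merging sequence is a certificate; for an N-position it is preceded by a winning move. For hardness, let $G$ be a graph with vertex cover number $\tau(G)$. We construct a P-position $x_G$ with
\begin{equation}\label{e-vc}
\beta(x_G)=1+\tau(G).
\end{equation}

For each vertex $v$ take four \emph{vertex piles} $a_v,b_v,c_v,d_v$ and a column consisting of them. Below these columns come those of the \emph{tests}.
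\begin{itemize}
\item A test of one pair $(p,q)$ has two new piles $e,f$ and the column $\{p,q,e,f\}$.
\item A test of two pairs $(p,q)$, $(p',q')$ has three new piles $e,f,f'$ and the column $\{p,q,e,f\}$, followed by $\{p',q',e,f'\}$.
\end{itemize}
For each vertex $v$ we include a test of $(a_v,c_v)$ and a test of $(a_v,d_v)$. For each edge $uv$ we include a test of the two pairs $(a_u,b_u)$, $(a_v,b_v)$. The lowest columns have size two and join all vertex piles in a path.

The column of $v$ divides its four piles into two blocks. Call a pair \emph{split} if its piles are in different blocks at this stage, and let $Q$ be the set of vertices $v$ for which $(a_v,b_v)$ is split. A test \emph{fails} if none of its pairs is split. The new piles of a failing test merge only with each other. Exactly one of the two tests of $v$ fails if $v\in Q$, and neither fails otherwise. The test of an edge fails exactly when $Q$ does not cover it. So at least $\tau(G)$ tests fail, and $\beta(x_G)\ge1+\tau(G)$.

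Conversely, arrange that $Q$ is a minimum vertex cover. Color the block of each $a_v$ white and the other block of $v$ black. In a test column whose pair $(p,q)$ is split, join $e$ to $p$, unless they already share a block, and join the other new pile to $q$. In any other test column the single merge is forced. This never merges white with black, so split pairs stay separated during all tests. Each test that does not fail becomes attached to vertex piles, and each failing test forms one block. The lowest columns then unite the vertex piles. This proves \eqref{e-vc}.

Finally, replace each pile having $d$ ones by $d$ piles, each keeping one of them. Join these piles in a path by new columns of size two, placed above all others. The new columns force the $d$ piles to merge, so $\beta$ is unchanged, and every pile now has at most three ones.
\end{proof}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, neither bound in Theorem \ref{t-NP} can be lowered. For piles this follows from Theorem \ref{t-cut}. For columns, a P-position with at most three ones per column has at most two, and then its merging sequence is unique.
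\end{remark}

Recall that $\Theta_2^p$ is the class of problems solvable in polynomial time with parallel queries to NP. Deciding whether the independence numbers of two graphs satisfy $\alpha(G_1)\ge\alpha(G_2)$ is complete for this class \cite{Wag87,SV00}.

\begin{corollary}
Deciding the winner of the long conjunctive compound of two positions of Bouton's NIM is $\Theta_2^p$-complete.
\end{corollary}

\begin{proof}
Both suspense values are found by polynomially many parallel queries to S-NIM$_1$. For hardness, \eqref{e-vc} gives $\Su(x_G)=2(c_G+\alpha(G))$ with an easily computed integer $c_G$. Two additional piles that form a new column raise $\Su$ by two, so we can pad $x_{G_1}$ and $x_{G_2}$ to have the same constant $c$. Add to the first position one pile, equal to a power of two larger than all other piles. The only winning move there empties this pile. The compound has suspense $\max\{2(c+\alpha(G_1))+1,\ 2(c+\alpha(G_2))\}$, which is odd exactly when $\alpha(G_1)\ge\alpha(G_2)$.
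\end{proof}

\section{Moore's NIM}\label{s3}
In this section $k\ge2$ is fixed, and all congruences are modulo $k+1$.

\begin{theorem}\label{t-PSPACE}
For every fixed $k\ge2$, \textup{S-NIM}$_k$ is \textup{PSPACE}-complete, even for \textup{P}-positions.
\end{theorem}

Since $\Su(x)\le2n+1$, a search of the game tree to this depth solves the problem in polynomial space. For hardness we use formulas
\[
\forall\xi_1\exists\xi_2\cdots\forall\xi_{2\ell-1}\exists\xi_{2\ell}\ \Phi ,
\]
where $\Phi$ is a list of clauses, each requiring that exactly one of its three literals be true. The literals of a clause have distinct variables, and $\xi_{2\ell}$ occurs in no clause. Evaluating such formulas is PSPACE-complete; cf.\ \cite{Sch78}. Indeed, in quantified 3-SAT one can replace $l_1\vee l_2\vee l_3$ by the clauses $(\bar l_1,\eta_1,\eta_2)$, $(l_2,\eta_2,\eta_3)$, $(\bar l_3,\eta_3,\eta_4)$ with new innermost existential variables, and then insert dummy variables.

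We construct a P-position from which the loser can finish in $r=8\ell$ rounds if and only if the formula is true. In a play this short, the rounds form a tree through which one pile collects the others. Its digits are residues that must always be $0$ or $1$, and this is how the clauses are checked. The winner has one essential choice for each universal variable.

\subsection{The Position}
The piles are as follows.
\begin{itemize}
\item One pile $a$, the \emph{accumulator}. Put $F_0=\{a\}$.
\item $m=5\ell$ \emph{cores} $F_1,\dots,F_m$ of $2k-2$ piles each. In this order they are named
\[
X_1,E_1,E_2,\ X_2,E_3,E_4,\ \dots,\ X_\ell,E_{2\ell-1},E_{2\ell},\ L_1,\dots,L_{2\ell}.
\]
In each core $F$ fix a $k$-subset $K(F)$ and a pile $e(F)\in K(F)$. Put $K^*=K(F_m)$ and $A_i=(X_i\setminus K(X_i))\cup\{e(X_i)\}$, so that $|A_i|=k-1$.
\item Two \emph{items} $z_{h,0},z_{h,1}$ for each variable $\xi_h$. The item $z_{h,b}$ represents the literal that is true when $\xi_h=b$.
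\item For each $i\le\ell$, a set $W_i$ of $k+2$ \emph{candidates} and a set $Y_i$ of $k-2$ \emph{fillers}. Two candidates are named $w_{i,0},w_{i,1}$, and the others are \emph{neutral}.
\item For each $i\le\ell$, two \emph{bins} $G_{i,0},G_{i,1}$ of $2k-1$ piles each. In each bin $G$ fix subsets $K(G)\subset K^+(G)$ of sizes $k$ and $k+1$.
\end{itemize}
Altogether there are $n=1+(2k-1)r$ piles.

We define their sizes by listing the columns. The \emph{high} columns are the following, from the top down.
\begin{enumerate}
\item[(1)] The columns $H(F)=\{a\}\cup K(F)$, in the order $F_m,F_1,F_2,\dots,F_{m-1}$. Immediately above $H(X_i)$ we insert $Q_i=\{a\}\cup A_i\cup W_i$.
\item[(2)] $\{a\}\cup K^*\cup K^+(G)$ for each bin $G$.
\item[(3)] The column $T$ obtained from $T'$ by replacing $e(F_m)$ with $a$. Here $T'$ consists of all items, all candidates, all sets $K(F)$ for cores, and all sets $K^+(G)$ for bins.
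\end{enumerate}
The remaining columns lie below $T$. Their order is arbitrary, except that the copy of $\{a\}\cup K^*$ in (5) is the lowest.
\begin{enumerate}
\item[(4)] $T'$; the sets $W_i\cup K^*$; all $(k+1)$-subsets of each bin.
\item[(5)] $\{u\}\cup K$ for all $0\le t<t'\le m$, all $u\in F_t$, and all $k$-subsets $K\subseteq F_{t'}$.
\item[(6)] $\{z\}\cup K^*$ for each item $z$, and $\{y\}\cup K(E_{2i-1})$ for each $y\in Y_i$.
\item[(7)] $\{z_{h,0},z_{h,1}\}\cup K(E_h)\cup K(L_h)$ for all $h$, and $\{z_{h,0},z_{h,1}\}\cup K(L_h)\cup K^*$ for $h<2\ell$.
\item[(8)] For each clause, on variables with indices $h_1<h_2<h_3$, its three items together with $K(E_{2\ell})\cup K(L_{h_2})\cup K(L_{h_3})$.
\item[(9)] For $i\le\ell$ and $b\in\{0,1\}$, the \emph{link}
\[
J_{i,b}=\{w_{i,b},\,z_{2i-1,b},\,e(E_{2i})\}\cup K(G_{i,b})\cup K(E_{2i-1})\cup K^* .
\]
\end{enumerate}
All column sizes are divisible by $k+1$, so this is a P-position. For fixed $k$ it is constructed in polynomial time. Note that $|T|=(k+1)r$.

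\subsection{True Formulas}

\begin{lemma}\label{l-true}
If the formula is true, then the loser can finish in $r$ rounds.
\end{lemma}

\begin{proof}
The \emph{sum} of several piles will mean their digitwise sum modulo $k+1$. The loser uses three kinds of rounds. In each he empties $k-1$ piles and writes a sum into one more pile, the \emph{carrier}, with two exceptions in the links that are described below.

In the \emph{choice round} for $X_i$ he empties $A_i$ and writes into $a$ the sum of $a$, $X_i$, and a neutral candidate. This removes $k$ ones from the leading column $Q_i$, so the winner removes the one of exactly one candidate. The next column $H(X_i)$ has $k-1$ ones left, on $X_i\setminus A_i$. She can add at most one, so she must remove them all. Her piles are thus one candidate and $X_i\setminus A_i$.

In the \emph{collecting round} with an item $z$, the carrier is one of the $k+1$ remaining candidates of $W_i$. He empties $Y_i$ and $z$, and writes the sum of these piles and the $k+1$ candidates. The leading column is $Q_i$, and her piles are the other $k$ candidates.

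In the \emph{core round} for $F$ with a pile $u$, he empties $F\setminus K(F)$ and $u$, and writes into $a$ the sum of $a$, $F$, and $u$. The leading column is $H(F)$, and her piles are $K(F)$.

The carrier always loses its one in the leading column and keeps its higher digits. So the moves are legal, provided that he writes only digits $0$ and $1$. Divisibility determines how many ones the winner leaves on her $k$ piles in each column. Hence she empties them, unless he leaves a one of a link to her. In that case one of her piles consists of this single digit; call it a \emph{spare}.

For $i=1,\dots,\ell$ he plays four rounds.
\begin{itemize}
\item He plays the choice round for $X_i$. He sets $\xi_{2i-1}=b$, where $w_{i,b}$ is the candidate she took, or $b=0$ if she took a neutral one.
\item He plays the collecting round with $z_{2i-1,b}$.
\item He plays the core round for $E_{2i-1}$ with the carrier of the previous round.
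\item He sets $\xi_{2i}=b'$ by a winning strategy of the existential player, and plays the core round for $E_{2i}$ with $z_{2i,b'}$.
\end{itemize}
Then, for $h=1,\dots,2\ell$, he plays the core round for $L_h$ with the remaining item of $\xi_h$.

We check the digits. In columns (1), (2), (5), (6), and $W_i\cup K^*$, a single one is carried until $k$ further ones cancel it, and the last $k+1$ candidates of $W_i$ cancel each other. In $T$ and $T'$ each round cancels $k+1$ ones, and the item's one passes to the carrier of the collecting round. The first column in (7) cancels in the rounds for $E_h$ and $L_h$. In the second, $a$ carries a one from $E_h$ to $F_m$.

In a clause column, the unique true literal gives $a$ a one, which cancels at $E_{2\ell}$. The digits of $a$ after $L_{h_1},L_{h_2},L_{h_3}$ are then $(0,0,0)$, $(1,0,0)$, or $(1,1,0)$, according as the first, second, or third literal is true.

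It remains to consider the links. If the winner took $w_{i,b}$, its one in $J_{i,b}$ becomes a spare. If she took a neutral candidate, the collecting round has two ones in $J_{i,b}$; the loser writes one and leaves the other to her. In both cases the carrier of that round has a one in each of the two links, and both cancel at $E_{2i-1}$. At $E_{2i}$ he keeps the new one in $J_{i,b}$ and leaves the one in $J_{i,1-b}$ to her. Later $z_{2i-1,1-b}$ gives $a$ a one in $J_{i,1-b}$, and both ones of $a$ cancel at $F_m$.

After these $6\ell$ rounds only the bins and one spare for each link remain. For each bin $G=G_{i,b}$, he now empties $G\setminus K(G)$ and the spare of $J_{i,b}$. The leading column is that of $G$ in (2), which now equals $K^+(G)$. So the winner must move in $K(G)$, and she must empty it. This takes $2\ell$ more rounds.
\end{proof}

\subsection{False Formulas}
Suppose that the formula is false, and fix a winning strategy of the universal player. A pile is \emph{touched} once either player has changed it. Let $U_s$ be the set of piles changed in round $s$. The winner follows two rules, and otherwise makes arbitrary winning moves.

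\medskip\noindent
\textbf{Rule 1.} If $a$ has a one in the leading column after the loser's move, she chooses a winning reply that makes $a$ as small as possible. By Lemma \ref{l-round}, this reply reduces $a$.

\medskip\noindent
\textbf{Rule 2.} Suppose that Rule 1 does not apply, that the round has number $s=4i-3$ and leading column $Q_i$, and that earlier rounds touched exactly one item of each of $\xi_1,\dots,\xi_{2i-2}$. These items assign values to the variables. Let $b$ be the value of $\xi_{2i-1}$ that the universal strategy then prescribes. If possible, she replies so that $U_s$ is \emph{not} of the form $\{a\}\cup X_i\cup\{w\}$ with $w\in W_i$. Failing that, she replies, if possible, so that $w_{i,1-b}$ is not changed and one of the piles she changes is left with a one in $J_{i,b}$.

\medskip
We assume that a play against this strategy ends within $r$ rounds, and derive a contradiction. In set expressions, the name of a column refers to its initial content.

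A round changes at most $2k$ piles, so it changes the size of a column by $0$ or $\pm(k+1)$. Since $|T|=(k+1)r$, there are exactly $r$ rounds, and each lowers the size of $T$ by $k+1$. In particular, every leading column is high.

Form the bipartite graph that joins each round $s$ to the piles of $U_s$. Let $M$ be the set of piles in the component of $a$.

\begin{lemma}\label{l-tree}
The component of $a$ is a tree, and each of its rounds changes exactly $2k$ piles. The set $M$ contains all core piles, items, and fillers, and meets every column in a multiple of $k+1$ piles.
\end{lemma}

\begin{proof}
Rounds preserve residues, and the play ends with empty piles. So both $M$ and its complement $Z$ meet every column in a multiple of $k+1$ piles. As $a\notin Z$, columns (5) show that $Z$ has no core pile, and then (6) shows that it has no item or filler. By (4), $Z$ consists of candidates and whole bins.

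All candidates, and $k+1$ piles of each bin, belong to $T$. If $r'$ rounds take place in $Z$, we obtain
\[
|Z|\le\frac{2k-1}{k+1}\,|Z\cap T|=(2k-1)r' .
\]
Hence $|M|\ge1+(2k-1)(r-r')$. The component is connected, with $|M|+r-r'$ vertices and at most $2k(r-r')$ edges. So it is a tree with exactly this many edges.
\end{proof}

Call a set of piles \emph{admissible} if it meets every column in a number of piles congruent to $0$ or $1$. Since $k\ge2$, neither $-1$ nor $2$ is such a residue.

\begin{lemma}\label{l-adm}
Let $O$ be admissible. If $a\notin O$, then $O$ contains at most one core pile. If $a\in O$, then its core piles form $F_1\cup\dots\cup F_t$ for some $t\ge0$, called the \emph{level} of $O$. A set of level $m$ contains all items and fillers.
\end{lemma}

\begin{proof}
Let $a\notin O$. Two piles of one core lie in a common column $\{a\}\cup K$ of (5), which $O$ would meet in between $2$ and $k$ piles. So $O$ has at most one pile in each core. Two piles from different cores would then give a column of (5) that $O$ meets exactly twice.

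Let $a\in O$. The columns $\{a\}\cup K$ show that every $k$-subset of a core is inside $O$ or disjoint from it. Hence the same holds for whole cores. If $K\subseteq O$ and $\{u\}\cup K$ is a column of (5) or (6), then $u\in O$. This gives the remaining claims.
\end{proof}

For $u\in M$, let $O_s(u)$ be the set of piles connected to $u$ after deleting the rounds that contain $u$ and come after round $s$. Put $D_s(u)=M\setminus O_s(u)$ and $O_s=O_s(a)$. The sets $O_s$ increase from $\{a\}$ to $M$, and we say that their piles are \emph{absorbed}. Let $\Pi_s\subseteq O_s$ be the set of piles connected to $a$ by the first $s$ rounds alone.

\begin{lemma}\label{l-structure}
The following statements hold for every $s$.
\begin{enumerate}
\item[\rm(a)] After round $s$, the digit of $u\in M$ in a column $C$ is congruent to $|C\cap O_s(u)|$. Thus $O_s(u)$ is admissible. If $C\subseteq\Pi_s$, this digit is zero.
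\item[\rm(b)] If $u\in\Pi_s\setminus\{a\}$, then $O_s(u)$ has level $m$. The set $D_s(u)$ consists of candidates and bin piles, all absorbed in the same round as $u$. These sets $D_s(u)$ cover $O_s\setminus\Pi_s$. In particular, absorbed core piles, items, and fillers lie in $\Pi_s$.
\item[\rm(c)] A round absorbs at most one core.
\item[\rm(d)] Suppose that $O_s$ has level less than $m$. Then each $K^+(G)$ is inside $O_s$ or disjoint from it. The pile $a$ has a zero in $H(F)$ if $F$ is absorbed, a zero in $Q_i$ if $X_i$ is absorbed, and a one in all other high columns.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{l-tree}, the rounds that connect $O_s(u)$ comprise all rounds of its other piles, and the rounds of $u$ up to round $s$. Each preserves the residue of every column, and the other piles end empty. This gives the congruence. The set $\Pi_s$ is inside $O_s(u)$ or disjoint from it, which gives the last claim.

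(b) We have $a\in O_s(u)$. If the level were less than $m$, then by (a) the pile $u$ would have a one in the top column $H(F_m)$. No move creates a one there, so $u\in K^*$. Since $u\in O_s(u)$, the level would be $m$ after all. Lemma \ref{l-adm} now describes $D_s(u)$. This set is attached to $u$ by rounds that avoid $a$, so it is absorbed together with $u$.

For $v\in O_s\setminus\Pi_s$, follow the path from $a$ to $v$, and let $u$ be the pile just before the first round with number greater than $s$. Then $u\in\Pi_s\setminus\{a\}$ and $v\in D_s(u)$.

(c) If $a\notin U_s$, nothing is absorbed in round $s$. Otherwise the round absorbs the sets $O_{s-1}(u)\cup D_s(u)$ for $u\in U_s\setminus\{a\}$. Since $a\notin O_{s-1}(u)$, each has at most one core pile, by Lemma \ref{l-adm} and (b). Finally, $2k-1<2(2k-2)$.

(d) The claim on $H(F)$ follows from (a). Columns (2) and (4) show that both $|K^+(G)\cap O_s|$ and this number plus one are congruent to $0$ or $1$. So the number is $0$ or $k+1$, and $a$ has a one in (2). The pair $T,T'$ is treated in the same way.

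For $Q_i$, put $c=|W_i\cap O_s|$. The column $W_i\cup K^*$ gives $c\equiv0$ or $1$. Before $X_i$ is absorbed, the digit of $a$ in $Q_i$ is congruent to $1+c$, so it is one. Afterwards it is congruent to $k+c$, so it is zero.
\end{proof}

\begin{lemma}\label{l-lead}
Suppose that $O_{s-1}$ has level at most $m-2$, and that $a$ has a one in the leading column at the start of round $s$. Then the loser removes this one, and the round absorbs the next core $F$. The leading column is $H(F)$, or $Q_i$ if $F=X_i$.
\end{lemma}

\begin{proof}
Suppose that he leaves this one. Then the winner reduces $a$ by Rule 1. As $|U_s|=2k$, she also reduces some pile $u\ne a$. By Lemma \ref{l-structure}, $O_s$ has level less than $m$, while $O_s(u)$ has level $m$. The lowest column is $\{a\}\cup K^*$, so after the round $a$ is odd and $u$ is even.

She could therefore have taken one more stone from $a$ and one fewer from $u$, leaving all column sizes the same. This contradicts Rule 1. Hence the loser removes the one, and the rest follows from Lemma \ref{l-structure}(c) and (d).
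\end{proof}

By (7) and admissibility, at levels up to $3\ell$ we have the following.
\begin{equation}\label{e-items}
\parbox{0.85\textwidth}{Once $E_h$ is absorbed, at least one item of $\xi_h$ is absorbed. For $h<2\ell$, at most one is absorbed.}
\end{equation}

\begin{lemma}\label{l-epoch}
For $0\le i\le\ell$, the set $O_{4i}$ has level $3i$, and every pile touched in the first $4i$ rounds lies in $\Pi_{4i}$. This set consists of $a$, the first $3i$ cores, the sets $W_j\cup Y_j$ for $j\le i$, and one item of each of $\xi_1,\dots,\xi_{2i}$. The values given by these items follow the universal strategy.
\end{lemma}

\begin{proof}
The case $i=0$ is trivial. Assume the claim for $i-1$, and put $s=4i-3$. Lemma \ref{l-lead} applies to all rounds considered below, since $3\ell\le m-2$.

\medskip\noindent
\emph{Step 1: round $s$.} The high columns in which $a$ has a zero lie in $\Pi_{s-1}$. They are now empty, by Lemma \ref{l-structure}(a) and because the piles outside $M$ are untouched. So by Lemma \ref{l-lead} the loser changes $a$, and the round absorbs $X_i$. Then $a$ loses its one in $Q_i$, which is above $H(X_i)$, so the leading column is $Q_i$.

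By Lemma \ref{l-structure}(b), $U_s=\{a\}\cup X_i\cup\{w\}$ for some pile $w$. This pile was untouched, since there are no cycles. The round removes $k+1$ ones from $Q_i$, so $w$ is a candidate.

Rule 2 applied in this round; let $b$ be the value that it used. By that rule, every winning reply would have given a set $U_s$ of the same form. By Lemma \ref{l-round} the winner can choose any remaining one of the leading column. Hence there were no ones in this column outside $\{a\}\cup A_i\cup W_i$, and the loser changed no candidate.

She thus had a reply using $w_{i,b}$ and a reply using a neutral candidate, her other $k-1$ piles being the same. The numbers of ones of $J_{i,b}$ outside her piles differ by one in these two replies. So in at least one of them her piles receive a one of $J_{i,b}$. Consequently $w\ne w_{i,1-b}$, and some $u\in U_s\setminus\{a\}$ has a one in $J_{i,b}$ after the round. At this time the ones of $Q_i$ are on the $k+1$ untouched candidates.

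\medskip\noindent
\emph{Step 2: the winner has fixed $\xi_{2i-1}$.} By Lemmas \ref{l-tree} and \ref{l-structure}(a), we have $|D_s(u)\cap J_{i,b}|\equiv-1$. So this intersection has at least $k\ge2$ piles. They all lie in $\{w_{i,b}\}\cup K(G_{i,b})$, and they are absorbed. By Lemma \ref{l-structure}(d), all of $K(G_{i,b})$ is absorbed.

The item $z_{2i-1,b}$ is untouched, and hence not yet absorbed. Admissibility of $O_s$ in $J_{i,b}$ therefore forces $w_{i,b}\in O_s$.

Let $\sigma$ be the round that absorbs $E_{2i}$. Then $O_{\sigma-1}$ has level $3i-1$. It meets $J_{i,b}$ in $2k+1\equiv-1$ piles other than $z_{2i-1,b}$, so it must contain this item. By \eqref{e-items}, $z_{2i-1,1-b}\notin O_\sigma$.

\medskip\noindent
\emph{Step 3: $w'=w_{i,1-b}$ lies in $\Pi_\sigma$.} Let $p_t$ and $g_t$ be the indicators of $w'\in O_t$ and $K(G_{i,1-b})\subseteq O_t$. Admissibility in $J_{i,1-b}$ shows that
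\[
p_{\sigma-1}-g_{\sigma-1}-1\qquad\text{and}\qquad p_\sigma-g_\sigma
\]
are each congruent to $0$ or $1$. The first condition gives $p_{\sigma-1}\ne g_{\sigma-1}$. Thus $w'$ and $K(G_{i,1-b})$ are not absorbed in the same round. If $p_\sigma=0$, the second condition gives $g_\sigma=0$, and then $p_{\sigma-1}=g_{\sigma-1}=0$, a contradiction. So $w'\in O_\sigma$.

Suppose that $w'\notin\Pi_\sigma$. Then $w'\in D_\sigma(v)$ for some $v\in\Pi_\sigma\setminus\{a\}$. By Lemma \ref{l-structure}(b), $w'$ is the only pile of $J_{i,1-b}$ in this set. Hence $|O_\sigma(v)\cap J_{i,1-b}|\equiv-1$, contrary to admissibility.

\medskip\noindent
\emph{Step 4: counting.} We claim that each of the rounds $s+1,\dots,\sigma$ lies in $M$ and is led by $H(E_{2i-1})$, $H(E_{2i})$, or $Q_i$, each of these at most once. Consider these rounds in order.

If $a$ has a one in the leading column, Lemma \ref{l-lead} gives the claim. Otherwise the leading column is $Q_j$ with $j\le i$, or $H(F)$ for an absorbed core $F$. All these columns except $Q_i$ are empty, by Lemma \ref{l-structure}(a) and (b), since the earlier rounds lie in $M$. So the leading column is $Q_i$.

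Rounds led by the two lower columns do not change $Q_i$. Hence the first round led by $Q_i$ removes the ones of all $k+1$ remaining candidates, and there is no second such round. This round contains $w'$, so it lies in $M$. The claim follows, and $\sigma\le s+3$.

The set $\Pi_\sigma\setminus\Pi_s$ contains $E_{2i-1}$, $E_{2i}$, and $w'$. By \eqref{e-items} and (6), it also contains an item of each of $\xi_{2i-1},\xi_{2i}$, and the set $Y_i$. These are more than $2(2k-1)$ piles, while each round contributes at most $2k-1$. So $\sigma=s+3=4i$, and all three rounds are connected to $a$ within the first $\sigma$ rounds.

Thus $\Pi_\sigma\setminus\Pi_s$ contains all $k+1$ remaining candidates. We have now listed
\[
2(2k-2)+2+(k-2)+(k+1)=3(2k-1)
\]
piles, so there are no others. The item of $\xi_{2i-1}$ is $z_{2i-1,b}$ by Step 2, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-PSPACE}]
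Continue to assume that the formula is false and that the play ends within $r$ rounds. Let $\sigma=4\ell$ be the round that absorbs $E_{2\ell}$. By \eqref{e-items}, for each $h<2\ell$ the sets $O_{\sigma-1}$ and $O_\sigma$ contain the same single item of $\xi_h$. It is the item given by Lemma \ref{l-epoch}.

Suppose that a clause has $c$ true literals under this assignment. The two sets meet its column in $c$ and $c+k$ piles. Both are admissible, so $c\equiv1$. Since $c\le3<k+2$, we get $c=1$. Thus $\Phi$ holds, although the values follow a winning strategy of the universal player. This is a contradiction.

Together with Lemma \ref{l-true}, this shows that $\Su(x)\ge2r+2$ if and only if the formula is false. Since PSPACE is closed under complement, the theorem follows.
\end{proof}

\begin{corollary}
For every fixed $k\ge2$, deciding the winner of the long conjunctive compound of two positions of Moore's NIM is \textup{PSPACE}-complete.
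\end{corollary}

\begin{proof}
Both suspense values can be computed in polynomial space. For hardness, combine the position $x$ above with $(k+1)r+1$ piles of size one. The latter position has suspense $2r+1$. So the first player wins exactly when $\Su(x)\le2r$.
\end{proof}

\begin{remark}
The simple strategy of Theorem \ref{t-merge} has no analogue for $k\ge2$, unless $\mathrm{NP}=\mathrm{PSPACE}$. If the loser's optimal moves were computable in polynomial time, the winner's replies would certify $\Su(x)\ge B$. In the same way, polynomial-time optimal moves for the winner would give certificates for $\Su(x)<B$.
\end{remark}

\begin{remark}
Both reductions use exponentially large piles. We do not know the complexity of S-NIM$_k$ when the piles are written in unary.
\end{remark}

\section{Euclid, Wythoff, and Hypergraph NIM}\label{s4}
For the definitions of the following games, and for the facts about them used in the proof, see \cite{BGMV23}.

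\begin{proposition}
In the game Euclid, $\Su=\R$. In \textup{WYT}$(a,b)$, and in NIM on a minimally transversal-free hypergraph, every nonterminal \textup{P}-position has suspense $2$. In these two games an \textup{N}-position has suspense $3$ if it has a move to a nonterminal \textup{P}-position, and $1$ otherwise.
\end{proposition}

\begin{proof}
In Euclid, a nonterminal P-position has only one move, and an N-position has only one winning move. So the length of play does not depend on the aims of the players. In the other two games, every P-position with an empty pile is terminal. The loser can empty a pile in one move, and every winning reply then ends the game. The values at N-positions follow from the definition of $\Su$.
\end{proof}

\end{document}
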